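# A Short Proof of the Risk Bounds on Aleatoric Uncertainty Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang et al. (2023) showed that the conditional variance in bounded heteroscedastic regression can be learned by minimizing either a Gaussian negative log-likelihood or a moment matching loss, even when the mean is fitted on the same sample. We give one elementary proof of both theorems. The two excess losses dominate the same quadratic expression, and an exchange argument with a second sample controls that expression. Sauer's lemma is the only result taken from learning theory. No Rademacher complexity, contraction, chaining, packing bound or McDiarmid inequality is needed. The proof recovers the original guarantees, including their dependence on the range of the variance, and gives a faster rate along the way. Two examples show why the constants must be read as in the original proofs rather than literally as printed.

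## 1 INTRODUCTION

Aleatoric uncertainty is the randomness that remains in a response once the features are known. In the regression model

$$Y=\mu^\star(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]=v^\star(X),\tag{1}$$

it is measured by the variance function $v^\star$. A common way to estimate $v^\star$ is to fit a mean $\hat\mu$ and then fit its squared residuals, using the Gaussian negative log-likelihood (NLL) or the mean squared error (MSE).

Zhang et al. (2023, Theorems 1 and 2) proved PAC guarantees for both procedures over classes of finite pseudo-dimension. The NLL estimator recovers $1/v^\star$, the MSE estimator recovers $v^\star$, and neither needs sample splitting. Their proof establishes uniform convergence of each loss at rate $n^{-1/2}$. Most of its length goes into separating the Rademacher complexities of the mean class and the variance class.

This paper takes a shorter route. Only a one-sided bound is needed, and that bound may lose a small multiple of the error being estimated. Such a bound follows from counting, and the two classes are separated by multiplying their counts. Counting costs a logarithm, which chaining would normally remove. Here that is unnecessary: the resulting sample size $\varepsilon^{-1}\log(1/\varepsilon)$ is already below the target $\varepsilon^{-2}$.

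**Summary of Contributions.**

- We reduce both losses to one pointwise inequality (Proposition 1), so that one risk analysis (Proposition 2) proves both theorems.
- We replace the nine Rademacher lemmas and two concentration propositions of the original argument by one deviation lemma, proved in full from Sauer's lemma.
- We make all dependence on the variance range explicit (Remark 1). We also obtain a rate of order $(\log n)/n$, with the error of the mean entering to the fourth power (Remark 2).

## 2 RELATED WORK

The relevant literature concerns variance recovery, the effect of an estimated mean, and one-sided deviation inequalities.

### 2.1 Risk Bounds for Variance Recovery

The proof of Zhang et al. (2023) uses Talagrand's contraction lemma to treat reciprocals, logarithms, squares and products of function classes. It then applies symmetrization and McDiarmid's inequality, and passes to pseudo-dimension through Dudley's chaining and Haussler's packing bound. The vector contraction inequality of Maurer (2016) could shorten the first step, but would leave the others in place.

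The closest later result is Theorem 4.6 of Zhang et al. (2025). It obtains a rate $\tilde O(1/n)$ for the NLL estimator through local Rademacher complexities (Bartlett et al., 2005), so the fast rate itself is not new. Madrid Padilla et al. (2024) analyze least squares on squared residuals under entropy conditions, with the mean fitted on an independent sample.

### 2.2 The Effect of Estimating the Mean

It is classical that an error in the mean has only a second-order effect on variance estimation (Hall and Carroll, 1989; Fan and Yao, 1998). Foster and Syrgkanis (2019) prove general risk bounds involving the fourth power of a nuisance error, using sample splitting. For nuisances fitted on the same sample, see van der Laan (2026, Section 5.3).

### 2.3 One-Sided Deviation Inequalities

Our deviation lemma is assembled from known ideas. Exchanging points with a second sample goes back to Vapnik and Chervonenkis (1971). Rounding function values before applying Sauer's lemma is the argument of Anthony and Bartlett (1999, Theorem 12.2). Fast rates from a single cover appear in Lee et al. (1996) and Györfi et al. (2002, Chapter 11).

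Subtracting a quadratic term is the offset method of Liang et al. (2015); see also Zhivotovskiy and Hanneke (2016). Symmetrization inside an exponential moment is used by Kanade et al. (2022), and by Portier (2026) in an elementary proof of relative deviation bounds. Our contribution is the reduction that lets these tools suffice for both variance estimators.

## 3 PRELIMINARIES

**Notation.** The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are i.i.d. copies of $Z=(X,Y)$, with values in $\mathcal Z\subseteq\mathcal X\times\mathbb R$. We write $Pg=\mathbb E\,g(Z)$, $P_ng=\frac1n\sum_i g(Z_i)$ and $\|g\|_p=(P|g|^p)^{1/p}$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Maximum and minimum are written $\vee$ and $\wedge$. As usual, suprema over function classes are taken to be measurable.

**Problem Setup.** We work in model (1) under the assumption of Zhang et al. (2023), writing $v$ for their $\sigma^2$.

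**Assumption 1.** *There are constants $0<m<M$ such that $|\xi|\le\sqrt M$, $\mu^\star\in\mathcal F_\mu$ and $v^\star\in\mathcal F_v$. Here $\mathcal F_\mu$ is a class of maps $\mathcal X\to[-1,1]$, $\mathcal F_v$ is a class of maps $\mathcal X\to[m,M]$, and their pseudo-dimensions $d_\mu$ and $d_v$ are finite.*

The two losses are

$$\ell_{\rm NLL}(v,\mu)=\log v(x)+\frac{(y-\mu(x))^2}{v(x)},\qquad \ell_{\rm MSE}(v,\mu)=\big(v(x)-(y-\mu(x))^2\big)^2 .$$

From now on we omit the argument $x$.

### 3.1 Complexity of Function Classes

**Definition 1 (Pseudo-dimension).** *The pattern of $f$ on pairs $(x_1,t_1),\dots,(x_K,t_K)\in\mathcal X\times\mathbb R$ is the vector $(\mathbf 1\{f(x_j)\ge t_j\})_{j\le K}$. The pseudo-dimension of $\mathcal F$ is the largest $K$ for which $\mathcal F$ realizes all $2^K$ patterns on some $K$ pairs.*

Adding a fixed function, or composing with a continuous strictly increasing map, only moves the thresholds $t_j$. These operations therefore preserve pseudo-dimension. A nonempty class of pseudo-dimension zero has one element.

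**Lemma 1 (Sauer, 1972).** *If $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$, then its number of patterns on any $K$ pairs is at most*

$$\sum_{j\le d}\binom Kj\le\big(e(1+K/d)\big)^d .$$

The last inequality is the usual binomial estimate, applied with $K+d$ in place of $K$.

Fix $\delta\in(0,1)$. Statistical errors will be expressed through

$$r(d)=\frac{d\log(2+n/d)+\log(2/\delta)}{n},\qquad \rho=(1+M)\,r(d_v)+(1+\sqrt M)\,r(d_\mu),$$

where $d\log(2+n/d)$ is read as zero when $d=0$.

## 4 MAIN RESULTS

**A Road Map.** Proposition 1 puts the two losses in a common form. Proposition 2 bounds the error of any variance function that fits the sample at least as well as $v^\star$. Theorems 1 and 2 follow by substitution. Complete proofs are in Appendices A and B.

For $v\in\mathcal F_v$, define a normalized error $h$, a weight $w$ and a scale $\lambda$:

| Loss | $h$ | $w$ | $\lambda$ |
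|---|---|---|---|
| NLL | $m/v^\star-m/v$ | $v^\star$ | $2m$ |
| MSE | $(v-v^\star)/M$ | $M$ | $1/M$ |

In both rows $|h|\le1$ and $v^\star\le w\le M$, and the functions $h$ form a class of pseudo-dimension $d_v$. For $\mu\in\mathcal F_\mu$ put $\Delta=\mu-\mu^\star$, so that $|\Delta|\le2$.

**Proposition 1 (A Common Lower Bound).** *Under Assumption 1, either loss satisfies, pointwise,*

$$\lambda\big(\ell(v,\mu)-\ell(v^\star,\mu)\big)\ \ge\ wh^2-2h\big((y-\mu)^2-v^\star\big).\tag{2}$$

**Proposition 2 (Statistical Error of Either Loss).** *Under Assumption 1, fix one of the losses and $\alpha\in(0,1]$. With probability at least $1-\delta$, every $(v,\mu)\in\mathcal F_v\times\mathcal F_\mu$ with $P_n\ell(v,\mu)\le P_n\ell(v^\star,\mu)$ satisfies*

$$P(wh^2)\le(2+\alpha)\,P(|h|\Delta^2)+C\rho/\alpha .\tag{3}$$

In both theorems, $0<\varepsilon<1/2$, and $\hat\mu\in\mathcal F_\mu$ may depend on the sample in any way. In particular, it may be fitted jointly with the variance.

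**Theorem 1 (Risk Bound for $\ell_{\rm NLL}$).** *Under Assumption 1, let $\hat v$ be any minimizer of $P_n\ell_{\rm NLL}(v,\hat\mu)$ over $\mathcal F_v$. If*

$$n\ge\frac{C}{(m^6\wedge m^4)\,\varepsilon^2}\left[(1\vee m^2)\Big(\frac1{m^2}+\frac1{m^6}+\frac{M^2}{m^4}\Big)d_v+\Big(1+\frac1{m^2}+M\Big)d_\mu+\frac{1+M^2}{m^2}\log\frac2\delta\right],\tag{4}$$

*then with probability at least $1-\delta$,*

$$\Big\|\frac1{\hat v}-\frac1{v^\star}\Big\|_2^2\le\max\Big\{\varepsilon,\ \Big(\frac4{m^2}+\frac2{m^3}\Big)\|\hat\mu-\mu^\star\|_2^2\Big\}.$$

**Theorem 2 (Risk Bound for $\ell_{\rm MSE}$).** *Under Assumption 1, let $\hat v$ be any minimizer of $P_n\ell_{\rm MSE}(v,\hat\mu)$ over $\mathcal F_v$. If*

$$n\ge\frac C{\varepsilon^2}\left[\log(2+M)\,(1+M^2)\,d_v+(1+M^3)\,d_\mu+(1+M^4)\log\frac2\delta\right],\tag{5}$$

*then with probability at least $1-\delta$,*

$$\|\hat v-v^\star\|_2^2\le\max\big\{\varepsilon,\ 25\,\|\hat\mu-\mu^\star\|_2^2\big\}.$$

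**Remark 1 (Comparison with the original statements).** These are Theorems 1 and 2 of Zhang et al. (2023), with two features of the original proofs made visible.

- *Accuracy of the mean.* The original statements assume $\|\hat\mu-\mu^\star\|_2^2\le\varepsilon$ and print $\varepsilon$ as the error bound. Their proofs end with $(4/m^2+2/m^3)\varepsilon$ and $25\varepsilon$, and we obtain exactly these factors. With factor one, both statements are false in general (Example 1).
- *The hidden constant.* Conditions (4) and (5) are the original sample sizes, except that $d_v$ carries the explicit factors $1\vee m^2$ and $\log(2+M)$. The original $O(\cdot)$ hides a factor $K_1^2$ there, where $K_1$ is the $M$-dependent constant of their Lemma 2. Testing that lemma with $n=1$ on the constant functions $\pm M$ and $\pm1$ gives $K_1\ge1\vee M$. Both of our factors are thus at most $2K_1^2$, so nothing is lost. Neither can be dropped (Example 2).

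**Remark 2 (Faster rates).** The proof gives more than the theorems state. For every $n$, each of the following holds with probability at least $1-\delta$:

$$\Big\|\frac1{\hat v_{\rm NLL}}-\frac1{v^\star}\Big\|_2^2\le\frac{5\|\hat\mu-\mu^\star\|_4^4}{m^4}+\frac{C\rho}{m^3},\qquad \|\hat v_{\rm MSE}-v^\star\|_2^2\le5\|\hat\mu-\mu^\star\|_4^4+CM\rho .\tag{6}$$

## 5 EXAMPLES

The examples justify Remark 1 and are not used in the proofs. In both, $\xi=\pm\sqrt m$ with equal probabilities, independently of $X$, so $v^\star\equiv m$.

**Example 1.** Let $m=1/4$ and $M=17/4$, and let $X\in\{0,1\}$ with $\mathbb P(X=1)=\varepsilon/4$. Take $\mu^\star\equiv-1$, $\hat\mu(x)=2x-1$, $\mathcal F_\mu=\{\mu^\star,\hat\mu\}$ and $\mathcal F_v=\{m,\ m+4x\}$. Then

$$\|\hat\mu-\mu^\star\|_2^2=\varepsilon,\qquad \mathbb E[(Y-\hat\mu(X))^2\mid X]=m+4X .$$

Both losses therefore have strictly smaller expectation at $m+4x$, and both estimators select it with probability tending to one as $n\to\infty$. Its squared error is $4\varepsilon$ for $v^\star$ and $(4-4/17)^2\varepsilon/4>3\varepsilon$ for $1/v^\star$.

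**Example 2.** We use a standard hard class for empirical risk minimization. Let $X$ be uniform on $N\ge d$ points, and take

$$\mathcal F_\mu=\{0\},\qquad \mathcal F_v=\{m+(M-m)\mathbf 1_T:\ |T|\le d\}.$$

Then $d_\mu=0$ and $d_v=d$. Every squared residual equals $m$, so any set $T$ of $d$ unobserved points gives a minimizer of both empirical losses.

For NLL, take $m\ge1$, $M=2m$, $N=2d$ and $\varepsilon=1/(16m^2)$. If $n\le d$, such a set $T$ exists and gives error $2\varepsilon$. Without the factor $1\vee m^2$, condition (4) would ask for only $O(d/m^2+\log(2/\delta))$ observations.

For MSE, take $m=1$, $M=k+1$ with an integer $k\ge2$, $N=k^2d$ and $n=\lfloor N\log k\rfloor$. As $d\to\infty$, the number of unobserved points has mean $N(1-1/N)^n\sim kd$. Its variance is at most its mean, because the indicators are negatively correlated. So with probability tending to one, some minimizer has error $k^2d/N=1$. Hence order $dM^2\log M$ observations are needed even for $\varepsilon=1/4$.

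## 6 CONCLUSION & FUTURE WORKS

Both risk bounds follow from one quadratic lower bound and one counting argument. Fitting the mean on the same sample costs only a product of two pattern counts. The exchange argument uses boundedness of the noise, and it would be useful to have an equally short proof under moment conditions.

## References

Anthony, M. and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bartlett, P. L., O. Bousquet, and S. Mendelson (2005). Local Rademacher complexities. *The Annals of Statistics 33*(4), 1497–1537.

Fan, J. and Q. Yao (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika 85*(3), 645–660.

Foster, D. J. and V. Syrgkanis (2019). Orthogonal statistical learning. arXiv:1901.09036.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

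Hall, P. and R. J. Carroll (1989). Variance function estimation in regression: the effect of estimating the mean. *Journal of the Royal Statistical Society, Series B 51*(1), 3–14.

Kanade, V., P. Rebeschini, and T. Vaškevičius (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

Lee, W. S., P. L. Bartlett, and R. C. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory 42*(6), 2118–2132.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Madrid Padilla, C. M., O. H. Madrid Padilla, Y. L. Kei, Z. Zhang, and Y. Chen (2024). Confidence interval construction and conditional variance estimation with dense ReLU networks. arXiv:2412.20355.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*.

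Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A 13*(1), 145–147.

van der Laan, L. (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.

Vapnik, V. N. and A. Y. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications 16*(2), 264–280.

Zhang, Y., J. Lin, F. Li, Y. Adler, K. Rasul, A. Schneider, and Y. Nevmyvaka (2023). Risk bounds on aleatoric uncertainty recovery. In *AISTATS*, PMLR 206, 6015–6036.

Zhang, Y., J. Lin, F. Li, S. Zheng, A. Raj, A. Schneider, and Y. Nevmyvaka (2025). Reweighting improves conditional risk bounds. *Transactions on Machine Learning Research*. arXiv:2501.02353.

Zhivotovskiy, N. and S. Hanneke (2016). Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.

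## A TECHNICAL LEMMA

**Lemma 2.** *Let $\mathcal F_1,\mathcal F_2$ be classes of maps $\mathcal X\to[-1,1]$, each of pseudo-dimension at most $d$. Let $\phi:\mathcal Z\times[-1,1]^2\to[-B,B]$ be $B$-Lipschitz in each of its last two arguments. With probability at least $1-\delta/2$, all functions $g(z)=\phi(z,f_1(x),f_2(x))$ with $f_j\in\mathcal F_j$ satisfy*

$$Pg\le P_ng+\frac{Pg^2}{B}+64B\,r(d).$$

*Proof.* By scaling, take $B=1$. Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and set

$$S(g)=\frac18\sum_{i=1}^n\big(g(Z_i')-g(Z_i')^2-g(Z_i)\big).$$

Fix the $2n$ points. Exchange each pair $Z_i,Z_i'$ independently with probability $1/2$, and let $\mathbb E_s$ denote the average over these exchanges.

*One function.* For $a,b\in[-1,1]$,

$$\frac{e^{(a-a^2-b)/8}+e^{(b-b^2-a)/8}}2=e^{-(a^2+b^2)/16}\cosh\frac{(a-b)(2-a-b)}{16}\le e^{-(a^2+b^2)/16+(a-b)^2/32}\le1,$$

since $\cosh t\le e^{t^2/2}$ and $|2-a-b|\le4$. Multiplying over the pairs gives $\mathbb E_se^{S(g)}\le1$.

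*All functions.* Suppose $d\ge1$, and cut $[-1,1]$ into $\lceil n/d\rceil$ equal intervals. Pairing the $2n$ inputs with the interior cut points gives at most $2n^2/d$ pairs. Group the $(f_1,f_2)$ according to their two patterns on these pairs. The groups do not depend on the exchanges, and by Lemma 1 there are at most $(e(1+2n^2/d^2))^{2d}$ of them.

Within a group, each $f_j$ varies by at most $2d/n$ at each input, so $g$ varies by at most $4d/n$. Since $a-a^2$ is $3$-Lipschitz on $[-1,1]$, $S(g)$ varies by at most $2d$. Summing over one representative from each group gives

$$\mathbb E_s\sup_g e^{S(g)}\le e^{2d}\big(e(1+2n^2/d^2)\big)^{2d}\le(2+n/d)^{8d}.$$

If $d=0$, there is only one $g$, and the bound holds with right side $1$.

*Removing the second sample.* Exchanges preserve the joint law of the two samples. Jensen's inequality, applied to the second sample, therefore gives

$$\mathbb E\exp\Big(\frac n8\sup_g\big(Pg-Pg^2-P_ng\big)\Big)\le\mathbb E\sup_ge^{S(g)}\le(2+n/d)^{8d}.$$

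Markov's inequality finishes the proof. □

## B PROOFS FOR MAIN RESULTS

**Proof of Proposition 1.** For MSE, (2) is an identity. For NLL, put $u=v^\star/v$. Then $u-1=-v^\star h/m$ and $1\vee u\le v^\star/m$, so

$$u-1-\log u=\int_1^u\frac{s-1}{s}\,ds\ge\frac{(u-1)^2}{2(1\vee u)}\ge\frac{v^\star h^2}{2m}.$$

Insert this into the identity

$$\ell_{\rm NLL}(v,\mu)-\ell_{\rm NLL}(v^\star,\mu)=(u-1-\log u)-\frac hm\big((y-\mu)^2-v^\star\big)$$

and multiply by $2m$. □

**Proof of Proposition 2.** Write $U=P(wh^2)$ and $V=P(|h|\Delta^2)$. Since $y-\mu=\xi-\Delta$, the right side of (2) equals $g_1+g_2$, where

$$g_1=wh^2-2h(\xi^2-v^\star),\qquad g_2=2h\Delta(2\xi-\Delta).$$

Every pair $(v,\mu)$ in the statement thus has $P_n(g_1+g_2)\le0$. Conditioning on $X$, and using $\mathbb E[\xi^4\mid X]\le Mv^\star$ and $v^\star\le w\le M$, we get

$$\begin{aligned}
Pg_1&=U, & Pg_1^2&\le P(w^2h^4+4Mv^\star h^2)\le5MU,\\
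Pg_2&\ge-2V, & Pg_2^2&=P\big(4h^2\Delta^2(4v^\star+\Delta^2)\big)\le64U+16V.
\end{aligned}$$

View $g_1$ and $g_2$ as polynomials in $(h,\Delta/2)\in[-1,1]^2$. In absolute value, they and their partial derivatives are at most $4M$ and $16(1+\sqrt M)$, respectively. So Lemma 2 applies

- to $g_1$, which does not involve $\Delta$, with $B=40M/\alpha$ and $d=d_v$;
- to $g_2$, with $B=512(1+\sqrt M)/\alpha$ and $d=d_v\vee d_\mu$.

Add the two bounds and use $r(d_v\vee d_\mu)\le r(d_v)+r(d_\mu)$. With probability at least $1-\delta$, every pair in the statement satisfies

$$U-2V\le\frac\alpha4U+\frac\alpha{32}V+\frac{C\rho}\alpha .$$

This gives (3), because $2+\alpha/32\le(2+\alpha)(1-\alpha/4)$. □

It remains to convert (3) into sample sizes. For any $A>0$,

$$n\ge16A\big(d\log(2+A)+\log(2/\delta)\big)\quad\Longrightarrow\quad r(d)\le1/A .$$

Indeed, $\log(2+s)/s$ is decreasing, and at $s=16A\log(2+A)$ we have $2+s\le(2+A)^6$. Given $t>0$, put $A_1=(1+M)/t$ and $A_2=(1+\sqrt M)/t\le 2A_1$. It follows that $\rho/t$ is below any prescribed positive absolute constant once

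$$n\ge C\big[A_1\log(2+A_1)\,d_v+A_2\log(2+A_2)\,d_\mu+A_1\log(2/\delta)\big].\tag{7}$$

Since $v^\star\in\mathcal F_v$, Proposition 2 applies to the pair $(\hat v,\hat\mu)$ in either theorem. Below, $\Delta=\hat\mu-\mu^\star$.

**Proof of Theorem 1.** Take $\alpha=m\wedge1$, so that $2+\alpha\le(1-\alpha/2)(2+4m)$, and put $t=\alpha^2m^3\varepsilon$. As $w\ge m$ and $|h|\le1$, inequality (3) gives

$$\Big\|\frac1{\hat v}-\frac1{v^\star}\Big\|_2^2\le\Big(1-\frac\alpha2\Big)\frac{2+4m}{m^3}\|\Delta\|_2^2+\frac{C\rho}{\alpha m^3}.$$

Under (7), the last term is at most $\alpha\varepsilon/2$. The right side is then bounded by a convex combination of the two quantities in the claimed maximum.

We check that (4) implies (7) by comparing the coefficients of $d_v$, $d_\mu$ and $\log(2/\delta)$.

- If $m\le1$, then $t=m^5\varepsilon$ and $\log(2+A_j)\lesssim(1+\sqrt M)/(m\varepsilon)$ for $j=1,2$. The coefficients in (7) are at most $Cm^{-6}\varepsilon^{-2}$ times $(1+M)^{3/2}$, $1+M$ and $1+M$.
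- If $m>1$, the error never exceeds $m^{-2}$, so we may assume $m^2\varepsilon\le1$. Then $A_1\le2M/(m^3\varepsilon)$ and $A_2\le2\sqrt M/(m^2\varepsilon)$, and both upper bounds exceed $1$. Since $\log(2+s)\lesssim s$ for $s\ge1$, the coefficients are at most $Cm^{-4}\varepsilon^{-2}$ times $M^2/m^2$, $M$ and $M^2/m^2$.

In both cases they are dominated by the coefficients in (4). □

**Proof of Theorem 2 and of (6).** Take $\alpha=1/5$ in (3), and use $\frac{11}5|h|\Delta^2\le\frac12wh^2+\frac52\Delta^4/w$. For either loss this gives

$$P(wh^2)\le5P(\Delta^4/w)+C\rho .$$

Substituting the two choices of $h$ and $w$ proves (6).

For MSE, put $t=\varepsilon/M$. Since $\Delta^4\le4\Delta^2$, conditions (6) and (7) give

$$\|\hat v-v^\star\|_2^2\le20\|\Delta\|_2^2+\frac\varepsilon5\le\max\big\{\varepsilon,\ 25\|\Delta\|_2^2\big\}.$$

Finally, $A_1=M(1+M)/\varepsilon$, $A_2=M(1+\sqrt M)/\varepsilon$, and $\log(2+A_j)\lesssim\log(2+M)/\varepsilon$ for $j=1,2$. Hence (5) implies (7). □
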